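\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sign}{sign}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
 \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\title{\LARGE \bf Bounded-confidence dynamics on signed graphs and graphons:\\ A critical number of topics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a graphon predicts, over a fixed time horizon, bounded-confidence opinion dynamics on a signed network within $\eps$ of it in operator norm. Opinions concern $d$ topics, and negative edges are repelling or opposing. Influence depends smoothly on the Euclidean distance between opinions up to a confidence bound, where it vanishes to order $\alpha\ge1$. The worst-case error has exact order $\eps$ if $d<2\alpha+1$, $\eps\log(1/\eps)$ if $d=2\alpha+1$, and $\eps^{(2\alpha+2)/(d+1)}$ if $d>2\alpha+1$. With $\alpha=0$, this formula bounds the error of the Hegselmann--Krause model when the graphon solution has a bounded density of opinions, and it is sharp in the repelling case. Among all odd Lipschitz rules, the error is linear in $\eps$ exactly for those that are locally Fourier transforms of finite measures. Finally, for Lipschitz bounded-confidence rules, we show that the error caused by sampling edges at random admits a bound that is uniform over all dimensions and all initial conditions.
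\end{abstract}

\section{Introduction}
Models of opinion formation are meant to describe whole societies, whose networks are too large to be known edge by edge. Graphons~\cite{lovasz} offer a way around this difficulty: the network is replaced by a function on the unit square, and the equations of the individuals by one integro-differential equation~\cite{medvedev}. The replacement is justified insofar as networks that are close produce opinions that are close.

Prisant, Garin and Frasca~\cite{pgf} proved a statement of this kind for networks with antagonistic ties, in the {\em repelling} and in the {\em opposing} model~\cite{shi,altafini}. Over a finite horizon, their error is linear in the operator-norm distance between the networks. Their dynamics are linear, and they explain what is gained in exchange~\cite[Remark~1]{pgf}. The earlier estimate of Medvedev~\cite{medvedev} allows nonlinear interactions, but it compares networks in $L^2$, where sampled graphs typically fail to converge. One is led to ask which nonlinear rules obey the operator-norm estimate, and what replaces it for the others. The natural test is bounded confidence~\cite{hk,bht,cf}, whereby individuals ignore opinions too far from their own.

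In this paper we show that the answer depends on the number $d$ of topics under discussion. Suppose that influence vanishes to order $\alpha$ at the confidence bound (Definition~\ref{def:bc}), and set
\begin{equation}\label{omega}
\omega(\eps)=\begin{cases}
\eps & \text{if } d<2\alpha+1,\\
\eps\log(1/\eps) & \text{if } d=2\alpha+1,\\
\eps^{(2\alpha+2)/(d+1)} & \text{if } d>2\alpha+1.
\end{cases}
\end{equation}
We make four contributions, all concerning finite horizons.

First, for every such rule with $\alpha\ge1$, the worst-case error between signed graphons at distance at most $\eps$ has exact order $\omega(\eps)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Thus, when influence decreases linearly to zero, the estimate of~\cite{pgf} holds for two topics and fails for three. It fails even for unsigned networks near the constant graphon. For kernels with bounded degrees, which describe sparse graphs, the critical dimension is the same and the sharp exponent above it is $2\alpha/(d-1)$.

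Second, we characterize the odd Lipschitz rules that obey the linear estimate (Theorem~\ref{thm:criterion}). Third, we extend the rate \eqref{omega} to $0\le\alpha<1$, and so to the Hegselmann--Krause model, when the graphon solution has a bounded density (Theorem~\ref{thm:hk}). Fourth, for Lipschitz bounded-confidence rules, sampling the edges of an $n$-node graph with sparsity $\rho$ adds an $L^1$ error $O((n\rho)^{-1/2})$, simultaneously for all $d$ and all initial conditions (Theorem~\ref{thm:sampled}). Above the critical dimension, random graphs therefore behave better than the operator norm can certify.

\paragraph*{Related work}
The linear theory of~\cite{pgf} is extended to sparse graphs in~\cite{pgf2}. For nonlinear systems, Oliveira and Reis~\cite{or} control the effect of the graph by its cut norm when the interaction is the Fourier transform of a finite measure. Lemma~\ref{lem:fourier}(a) is their device, and Theorem~\ref{thm:criterion} shows that their condition is locally necessary. Bet, Coppini and Nardi~\cite{bcn} obtain a H\"older estimate in cut norm for noisy scalar oscillators, and continuity without a rate holds for Lipschitz systems in $\R^d$~\cite{bcw}. Recent papers treat action convergence of nonlinear dynamics~\cite{st}, bifurcations of opinions on graphons~\cite{xing}, and bounded confidence on graphons~\cite{bcg}. We know of no earlier matching upper and lower bounds for a bounded-confidence rule.

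Several of our tools come from other fields. The value $\alpha=(d-1)/2$ is the critical index of Bochner--Riesz means~\cite{sw}, whose dyadic decomposition we use. That decomposition alone does not give \eqref{omega}, because many pairs of opinions may lie at the confidence bound. We handle these pairs by chaining with Haussler's packing lemma~\cite{haussler}, as Matou\v{s}ek did in discrepancy theory~\cite{mat95}. Our extremal networks are built from a wave kernel of the kind used in restriction theory~\cite{strichartz}; for $d=1$ and $\alpha=0$ they reproduce the logarithm of triangular truncation~\cite{kp}. The use of Grothendieck's inequality for sparse random graphs follows~\cite{gv,or}.

\paragraph*{Outline}
Section~\ref{sect:model} defines the dynamics. Section~\ref{sect:upper} proves the error estimates, and Section~\ref{sect:lower} their optimality and the characterization. Section~\ref{sect:hk} treats the Hegselmann--Krause model and Section~\ref{sect:sampled} sampled graphs. Examples and conclusions follow in Sections~\ref{sect:examples} and~\ref{sect:conclusion}.

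\section{Nonlinear dynamics on graphs and graphons}\label{sect:model}
This section introduces the models and reduces the comparison of solutions to a comparison of vector fields.

\subsection{Interaction rules on signed networks}
Individual $i\in\{1,\dots,n\}$ holds an opinion $u_i\in\R^d$, and the network is a real symmetric matrix $A$. A {\em rule} is an odd map $D:\R^d\to\R^d$. The repelling and opposing models are, respectively,
\begin{align}
\dot u_i&=\frac1n\sum_j A_{ij}\,D(u_j-u_i),\label{rep}\\
\dot u_i&=\frac1n\sum_j |A_{ij}|\,D\big(\sign(A_{ij})u_j-u_i\big).\label{opp}
\end{align}
They coincide when $A$ has nonnegative entries. The models of~\cite{pgf} correspond to $d=1$ and $D(z)=z$. We write $|z|$ for the Euclidean norm.

\begin{defi}[Bounded confidence]\label{def:bc}
A {\em bounded-confidence rule of order} $\alpha\ge0$ is $D(z)=\phi(|z|)z$, where $\phi(r)=0$ for $r\ge1$ and
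\[
\phi(r)=(1-r^2)^\alpha h(r)\quad\text{for }0\le r<1,
\]
with $h$ positive and $C^\infty$ on $[0,1]$.
\end{defi}

Examples are the Hegselmann--Krause rule ($\alpha=0$, $h=1$) and the tent rule $\phi(r)=(1-r)_+$ ($\alpha=1$). Such a rule is Lipschitz when $\alpha\ge1$.

\subsection{Graphs and graphons}
Let $I=[0,1]$. For a bounded measurable $U$ on $I^2$, let $(T_Uf)(x)=\int_IU(x,y)f(y)\dd y$, let $\op{T_U}$ be the norm of $T_U$ on $L^2(I)$, and let
\[
\deg(U)=\esssup_x\int_I|U(x,y)|\dd y .
\]
A {\em kernel} is such a function that is real and symmetric. A kernel $W$ is a {\em signed graphon} if $|W|\le1$, and is {\em normalized} if $\deg(W)\le1$. We identify $A$ with the kernel equal to $A_{ij}$ on $I_i\times I_j$, where $I_i=(\frac{i-1}n,\frac in]$. Signed graphons are normalized. So is any signed graph of maximum degree $k$ once its edges are given weights $\pm n/k$.

Write $W^\pm=\max(\pm W,0)$. As in~\cite{pgf}, the distance $\Delta(W,W')$ between two kernels is $\op{T_W-T_{W'}}$ for the repelling model, and
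\[
\op{T_{W^+}-T_{W'^+}}+\op{T_{W^-}-T_{W'^-}}
\]
for the opposing model.

\subsection{Dynamics on signed graphons}
For $a,b\in L^\infty(I;\R^d)$, define
\[
F_U(a,b)(x)=\int_IU(x,y)\,D\big(b(y)-a(x)\big)\dd y .
\]
The dynamics on a kernel $W$ is
\begin{equation}\label{dyn}
\partial_tu=V_W(u),\qquad u(0)=g\in L^\infty(I;\R^d),
\end{equation}
where $V_W(u)=F_W(u,u)$ in the repelling model and $V_W(u)=F_{W^+}(u,u)+F_{W^-}(u,-u)$ in the opposing model. For a graph, and $g$ constant on each $I_i$, this is \eqref{rep} or \eqref{opp}.

Throughout, $u$ and $v$ denote the solutions for $(W,g)$ and $(W',g')$, and
\[
\xi=u-v,\qquad E=V_W(u)-V_{W'}(u).
\]
The norms $\|\cdot\|_p$ of these functions are taken in $x$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, on the rule, and on the horizon $T>0$.

\begin{lem}[Comparison of solutions]\label{lem:compare}
Let $D$ be $L$-Lipschitz. Then \eqref{dyn} has a unique solution in $C^1(\R^+;L^\infty)$. If $W'$ is normalized, then for $p\in\{1,2\}$
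\begin{gather}
\|\xi(t)\|_p\le e^{2Lt}\Big(\|g-g'\|_p+\int_0^t\|E(s)\|_p\dd s\Big),\label{up}\\
\Big\|\int_0^tE(s)\dd s\Big\|_1\le(2+2Lt)\max_{s\le t}\|\xi(s)\|_1 .\label{low}
\end{gather}
\end{lem}
\begin{proof}
In both models, $|V_W(a)-V_W(b)|(x)$ is at most
\[
L\int_I|W(x,y)|\big(|a-b|(x)+|a-b|(y)\big)\dd y .
\]
Since $W$ is symmetric, Schur's test gives, for $1\le p\le\infty$,
\begin{equation}\label{lip}
\|V_W(a)-V_W(b)\|_p\le2L\deg(W)\,\|a-b\|_p .
\end{equation}
The case $p=\infty$ yields existence and uniqueness. Moreover,
\begin{equation}\label{identity}
\xi(t)=\xi(0)+\int_0^tE\dd s+\int_0^t\big(V_{W'}(u)-V_{W'}(v)\big)\dd s .
\end{equation}
Using \eqref{lip} for $W'$, we obtain \eqref{up} from Gr\"onwall's lemma and \eqref{low} from the triangle inequality.
\end{proof}

\section{Convergence of solutions}\label{sect:upper}
In this section we bound $F_U(a,b)$ in terms of $\op{T_U}$, with no assumption on how the opinions $a$ and $b$ are distributed. We use Fourier analysis away from the confidence bound and a combinatorial argument near it.

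If $H(z)=\int e^{\ii\zeta\cdot z}\,\nu(\mathrm d\zeta)$ for a finite complex measure $\nu$ on $\R^d$, let $\|H\|_A$ be the total variation of $\nu$. This norm is complete, submultiplicative and invariant under dilations, and it dominates $\|H\|_\infty$. We write $\hat w(\zeta)=\int w(z)e^{-\ii\zeta\cdot z}\dd z$. The Cauchy--Schwarz inequality with weight $1+|\sigma\zeta|^d$ and Plancherel's identity give Bernstein's bound: for every $\sigma>0$,
\begin{equation}\label{bernstein}
\|H\|_A\le C\sigma^{-d/2}\big(\|H\|_2+\sigma^d\|\nabla^dH\|_2\big).
\end{equation}
Fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\begin{lem}[Fourier factors]\label{lem:fourier}
\begin{enumerate}
\item[(a)] If $U_H(x,y)=U(x,y)H(b(y)-a(x))$, then
\[\|T_{U_H}1\|_2\le\op{T_{U_H}}\le\|H\|_A\op{T_U}.\]
\item[(b)] If $f$ is smooth on $[0,\infty)$ and supported in $[0,2]$, then $\|z_kf(|z|)\|_A<\infty$ for each coordinate $z_k$.
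\item[(c)] If $\psi$ is smooth and supported in $[\frac12,2]$, then for $j\ge0$
\[\|\psi(2^j(1-|z|^2))\|_A\le C_{\psi,d}\,2^{j(d-1)/2}.\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) The operator $T_{U_H}$ is the integral, with respect to $\nu$, of the operators $e^{-\ii\zeta\cdot a}\,T_U\,e^{\ii\zeta\cdot b}$. Each of them has norm $\op{T_U}$.

(b) The function equals $\sum_{j\ge-1}2^{-j}G_j(2^jz)$, where
\[G_j(z)=z_kf(2^{-j}|z|)\big(\chi(|z|)-\chi(2|z|)\big).\]
The $G_j$ are supported in one annulus, and their derivatives of each order are bounded uniformly in $j$. Hence $\sup_j\|G_j\|_A<\infty$ by \eqref{bernstein}.

(c) The support has volume $O(2^{-j})$, and the derivatives of order $d$ are $O(2^{jd})$. Apply \eqref{bernstein} with $\sigma=2^{-j}$.
\end{proof}

\begin{lem}[Restriction to a confidence ball]\label{lem:ball}
For every bounded real $U$, all measurable $a,b:I\to\R^d$, every $r>0$ and every integer $J\ge0$,
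\begin{multline*}
\Big\|\int_IU(\cdot,y)\,\mathds 1_{\{|b(y)-a(\cdot)|<r\}}\dd y\Big\|_2\\
\le C_d\op{T_U}\sum_{j=0}^J2^{j(d-1)/2}+2^{-J}\|U\|_\infty .
\end{multline*}
\end{lem}
\begin{proof}
Fix a real $f$ with $\|f\|_2=1$. Let $\mu$ be the probability measure on $I$ with density $(1+f^2)/2$; this density dominates both $|f|$ and $f^2/2$. For $z\in\R^d$ put $S_z=\{x:|z-a(x)|<r\}$. We claim that, for $0<\delta\le1$, a family of these sets with pairwise $\mu(S_z\triangle S_{z'})>\delta$ has at most $C_d\delta^{-d}$ members.

If $d=1$, then $\mu(S_z\triangle S_{z'})\le|M(z)-M(z')|$, where
\[M(z)=\mu(a<z+r)+\mu(a\le z-r)\in[0,2],\]
and the claim follows. If $d\ge2$, we use the packing lemma \cite{haussler}, \cite[Lemma~5.14]{matGD}. It states that if a set system on $N$ points has at most $C_0k^d$ traces on every $k$ points, then a subfamily whose members pairwise differ in more than $\delta N$ points has at most $C(C_0,d)\delta^{-d}$ members. The trace of $S_z$ on $x_1,\dots,x_k$ is determined by the signs of the $k$ quadratic polynomials $|z-a(x_l)|^2-r^2$ in $z\in\R^d$. There are at most $C_dk^d$ such sign patterns \cite[Thm.~6.2.1]{matDG}. Given a finite $\delta$-separated family, apply the packing lemma to a large i.i.d.\ sample from $\mu$, on which the family remains separated by the law of large numbers. This proves the claim.

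For each $j\ge0$ choose a maximal $2^{-j}$-separated family. Let $S^j(y)$ be its first member with $\mu(S^j(y)\triangle S_{b(y)})\le2^{-j}$; this choice is measurable in $y$. Define $K_{-1}=0$ and
\[
K(x,y)=f(x)\mathds 1_{S_{b(y)}}(x),\quad K_j(x,y)=f(x)\mathds 1_{S^j(y)}(x).
\]
By the choice of $\mu$, with norms taken on $I^2$,
\[
\|K-K_j\|_1\le2^{-j},\qquad\|K-K_j\|_2^2\le2^{1-j}.
\]
Thus $K_j-K_{j-1}$ has $L^2$ norm at most $C2^{-j/2}$, and by the claim it has rank at most $C_d2^{jd}$.

If $K'$ has rank $N$, its singular value decomposition gives $|\int UK'|\le\op{T_U}\sqrt N\|K'\|_2$. Writing $K=\sum_{j=0}^J(K_j-K_{j-1})+(K-K_J)$, we see that $|\int UK|$ is at most the right-hand side of the statement. It remains to take the supremum over $f$.
\end{proof}

\begin{prop}[Error in the vector field]\label{prop:static}
Let $D$ be a bounded-confidence rule of order $\alpha\ge0$. For every bounded real $U$, all $a,b$ and every integer $J\ge0$,
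\begin{multline}\label{static}
\|F_U(a,b)\|_2\le C\op{T_U}\sum_{j=0}^J2^{j(\frac{d-1}2-\alpha)}\\
+C2^{-J\alpha}\min\big\{2^{-J}\|U\|_\infty,\ \deg(U)\big\}.
\end{multline}
In particular, $\|F_U(a,b)\|_2\le C\omega(\eps)$ if $\|U\|_\infty\le2$ and $\op{T_U}\le\eps\le\frac12$.
\end{prop}
\begin{proof}
Extend $h$ smoothly to $[0,\infty)$, with support in $[0,2]$. The $k$-th component of $D(z)$ is $s_+^\alpha H(z)$, where $s=1-|z|^2$, $H(z)=z_kh(|z|)$, and $s_+^0$ means $\mathds 1_{\{s>0\}}$. By Lemma~\ref{lem:fourier}(a,b), replacing $U$ with $U_H$ increases $\op{T_U}$, $\|U\|_\infty$ and $\deg(U)$ by at most a constant factor. It therefore suffices to prove \eqref{static} with the scalar function $s_+^\alpha$ in place of $D$.

Let $\psi(s)=s_+^\alpha(\chi(s)-\chi(2s))$. Since $s\le1$,
\[
s_+^\alpha=\sum_{j=0}^{J-1}2^{-j\alpha}\psi(2^js)+s_+^\alpha\chi(2^Js).
\]
By Lemma~\ref{lem:fourier}(a,c), the sum contributes at most the first term of \eqref{static}.

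The remainder is bounded by $C2^{-J\alpha}$, so it contributes at most $C2^{-J\alpha}\deg(U)$. On the other hand, as a function of $|z|$ it is right-continuous, vanishes on $[1,\infty)$, and has total variation at most $C2^{-J\alpha}$. Hence it equals $\int\mathds 1_{\{|z|<r\}}\,\nu(\mathrm dr)$ for a signed measure $\nu$ on $(0,1]$ of that total variation. By Lemma~\ref{lem:ball} and Minkowski's inequality, its contribution is also at most
\[
C2^{-J\alpha}\Big(\op{T_U}\sum_{j=0}^J2^{j(d-1)/2}+2^{-J}\|U\|_\infty\Big).
\]
Since $2^{-J\alpha}\le2^{-j\alpha}$, this proves \eqref{static}. For the last assertion, choose $2^{-J}$ within a factor $2$ of $\eps^{2/(d+1)}$ and sum the geometric series.
\end{proof}

We can now state the first half of our main result. Let $\omega_*$ be defined as in \eqref{omega}, with the exponent $(2\alpha+2)/(d+1)$ replaced by $2\alpha/(d-1)$.

\begin{thm}[Error estimate]\label{thm:upper}
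Let $D$ be a bounded-confidence rule of order $\alpha\ge1$, and consider either model. If $W,W'$ are signed graphons with $\Delta(W,W')\le\eps\le\frac12$, then for all initial conditions
\[
\max_{t\le T}\|u(t)-v(t)\|_2\le C\big(\|g-g'\|_2+\omega(\eps)\big).
\]
For normalized kernels, the same holds with $\omega_*$ in place of $\omega$.
\end{thm}
\begin{proof}
The function $E$ is a sum of at most two terms $F_U(u,\pm u)$, with $U=W-W'$ or $U=W^\pm-W'^\pm$, and $\op{T_U}\le\eps$. For signed graphons, Proposition~\ref{prop:static} gives $\|E\|_2\le C\omega(\eps)$.

For normalized kernels we have $\deg(U)\le2$. In \eqref{static}, take $2^{-J}$ of order $\eps$ if $d\le2\alpha+1$, and of order $\eps^{2/(d-1)}$ otherwise. This gives $\|E\|_2\le C\omega_*(\eps)$. In both cases \eqref{up} concludes the proof.
\end{proof}

\section{Optimality of the estimates}\label{sect:lower}
We now construct pairs of networks that are close in operator norm, but whose difference is correlated with the rule. Both networks are nonnegative, so the results apply to both models.

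Let $w$ be a continuous real function supported in the ball $|z|\le R$, with $R\ge1$. Let $\ell\ge2R$ and $Q=[-\ell,\ell]^d$. Choose a measurable $g:I\to Q$ that is uniformly distributed on $Q$ when restricted to either half of $I$. Define
\begin{equation}\label{test}
U(x,y)=U(y,x)=w\big(g(y)-g(x)\big)\quad\text{for }x\le\tfrac12<y,
\end{equation}
and let $U=0$ when $x$ and $y$ lie in the same half.

\begin{lem}[Test networks]\label{lem:test}
We have $\|U\|_\infty\le\|w\|_\infty$, $\deg(U)\le\|w\|_1$ and $\op{T_U}\le\|\hat w\|_\infty/|Q|$. On the set $X=\{x\le\frac12:g(x)\in\frac12Q\}$, which has measure $2^{-d-1}$,
\begin{equation}\label{drift}
F_U(g,g)=\frac1{2|Q|}\int wD .
\end{equation}
If $D$ is $L$-Lipschitz and $\|w\|_1\le1$, the solutions on $W=U^+$ and $W'=U^-$ that start from $g$ satisfy, for $t\le1$,
\begin{equation}\label{testlow}
\max_{s\le t}\|\xi(s)\|_1\ge ct\Big|\int wD\Big|-Ct^2\|w\|_1\int|w||D|,
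\end{equation}
where $c$ and $C$ depend only on $d$, $\ell$ and $L$.
\end{lem}
\begin{proof}
Under $g$, Lebesgue measure on each half of $I$ has constant image density $1/(2|Q|)$ on $Q$. This gives the bound on $\deg(U)$ and \eqref{drift}, and the bound on $\|U\|_\infty$ is clear. The norm of $T_U$ is that of its off-diagonal block. After conditioning on $g$, this block becomes the compression to $L^2(Q)$ of a convolution by $w/(2|Q|)$. Plancherel's identity then bounds its norm.

Apply \eqref{up} to the kernels $0$ and $U^+$. Since $|D|$ is even, for $s\le1$
\[
\|u(s)-g\|_1\le e^{2L}s\,\|V_{U^+}(g)\|_1\le e^{2L}s\int|w||D| .
\]
For the pair $U^+,U^-$ we have $E=F_U(u,u)$. By \eqref{lip},
\[
\|E(s)-F_U(g,g)\|_1\le2L\|w\|_1\|u(s)-g\|_1 .
\]
Integrating in $s$ and using \eqref{low} and \eqref{drift} proves \eqref{testlow}.
\end{proof}

The next lemma supplies the function $w$. Put $m=(d+1)/2$ and
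\[
\kappa(\eta)=\int_0^1s^\alpha(\eta+s)^{-m}\dd s .
\]
As $\eta\to0$, $\kappa(\eta)$ has order $1$, $\log(1/\eta)$ or $\eta^{\alpha+1-m}$ in the three cases of \eqref{omega}. Thus $\eta^m\kappa(\eta)$ has order $\omega(\eta^m)$.

\begin{lem}[A wave kernel]\label{lem:wave}
Let $D$ be a bounded-confidence rule of order $\alpha\ge0$. For all small $\eta>0$ there is a continuous real $w_\eta$, supported in $|z|\le2$, such that
\begin{gather*}
\|\hat w_\eta\|_\infty\le C,\qquad|w_\eta(z)|\le C\big(\eta+|1-|z|^2|\big)^{-m},\\
c\,\kappa(\eta)\le\Big|\int w_\eta D\Big|\le\int|w_\eta||D|\le C\kappa(\eta).
\end{gather*}
\end{lem}
\begin{proof}
For $\tau>0$, the Poisson kernel $c_d\tau(\tau^2+|z|^2)^{-m}$ has Fourier transform $e^{-\tau|\zeta|}$ \cite[Ch.~I]{sw}. With principal branches, this identity extends analytically to $\operatorname{Re}\tau>0$. Take $\tau^2=-1+\ii\eta$, so that $|\tau|\ge1$ and $\tau^2+|z|^2=\ii(\eta+\ii(1-|z|^2))$. It follows that
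\[
P(z)=\big(\eta+\ii(1-|z|^2)\big)^{-m}
\]
satisfies $\|\hat P\|_\infty\le1/c_d$.

Let $f$ be a smooth extension of $1/h$ supported in $[0,2]$, and set
\[
w_\eta(z)=\operatorname{Re}\big(e^{\ii\theta}P(z)\big)\,z_1f(|z|),
\]
with $\theta$ to be chosen. Multiplication by $H$ increases the supremum of a Fourier transform by at most the factor $\|H\|_A$. Hence $\|\hat w_\eta\|_\infty\le C$ by Lemma~\ref{lem:fourier}(b). The pointwise bound is immediate.

In polar coordinates with $s=1-|z|^2$, we find $\int|w_\eta||D|\le C\kappa(\eta)$. In the same way, the first component of $\int w_\eta D$ is a positive constant times $\operatorname{Re}(e^{\ii\theta}Y)$, where
\[
Y=\int_0^1s^\alpha(1-s)^{d/2}(\eta+\ii s)^{-m}\dd s .
\]
Choose $\theta$ so that $e^{\ii\theta}Y=|Y|$. It remains to show that $|Y|\ge c\kappa(\eta)$.

If $m<\alpha+1$, dominated convergence gives
\[Y\to\ii^{-m}\int_0^1s^{\alpha-m}(1-s)^{d/2}\dd s\ne0 .\]
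If $m=\alpha+1$, the range $s<\eta$ contributes $O(1)$. For $s\ge\eta$ the integrand is $\ii^{-m}s^{-1}(1+O(s+\eta/s))$. Hence $|Y|=\log(1/\eta)+O(1)$.

If $m>\alpha+1$, substituting $s=\eta\sigma$ gives, by dominated convergence,
\begin{align*}
\eta^{m-\alpha-1}Y&\to\int_0^\infty\sigma^\alpha(1+\ii\sigma)^{-m}\dd\sigma\\
&=\ii^{-\alpha-1}B(\alpha+1,m-\alpha-1)\ne0 .
\end{align*}
The equality is Euler's Beta integral, after rotating the contour.
\end{proof}

\begin{thm}[Matching lower bounds]\label{thm:lower}
Let $D$ be a bounded-confidence rule of order $\alpha\ge1$. For every small $\eps$, and in each case below, there are kernels with $\Delta(W,W')\le\eps$ and a common initial condition for which $\max_{t\le T}\|u(t)-v(t)\|_1$ is at least:
\begin{enumerate}
\item[(i)] $c\,\omega(\eps)$, with $W$ and $W'$ taking values in $[0,1]$;
\item[(ii)] $c\,\omega_*(\eps)$, with $W$ and $W'$ nonnegative and normalized;
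\item[(iii)] $c\,\ell^{-d}\omega(\ell^d\eps)$, where $\ell=\log(1/\eps)$, with $W\equiv\frac12$ and $W'$ taking values in $[0,1]$.
\end{enumerate}
In (i) and (ii) the initial condition does not depend on $\eps$.
\end{thm}
\begin{proof}
(i) Take $\eta^m=\eps$ and $w=c_0\eps w_\eta$. For a small constant $c_0$, Lemma~\ref{lem:wave} gives
\begin{equation}\label{w}
\begin{gathered}
\|w\|_\infty\le1,\quad\|w\|_1\le1,\quad\|\hat w\|_\infty\le\eps,\\
c\,\omega(\eps)\le\Big|\int wD\Big|\le\int|w||D|\le C\omega(\eps).
\end{gathered}
\end{equation}
Apply Lemma~\ref{lem:test} with $R=2$ and $\ell=4$. The right-hand side of \eqref{testlow} is at least $(ct-Ct^2)\omega(\eps)$, and we fix a small $t\le\min(T,1)$.

(ii) Only the case $d>2\alpha+1$ is not covered by (i). Then $m>1$, so $\|w_\eta\|_1\le C\eta^{1-m}$. Take $\eta^{m-1}=\eps$ and $w=c_0\eps w_\eta$. Now $\|w\|_1\le1$ and $\|\hat w\|_\infty\le\eps$, and $\eps\kappa(\eta)$ has order $\eta^\alpha=\omega_*(\eps)$. We conclude as in (i).

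(iii) Take $w$ as in \eqref{w}, with $\ell^d\eps$ in place of $\eps$. Use \eqref{test} with $\ell=\log(1/\eps)$, and let $W'=(1+U)/2$. Then $\Delta(W,W')\le\eps$ and $E=-\frac12F_U(u,u)$. We show that, on $W\equiv\frac12$, opinions far from $\partial Q$ hardly move.

Let $t_0=\min(T,1/\|D\|_\infty)$, so that $|u-g|\le1$ up to time $t_0$. Let $M_k(t)$ be the essential supremum of $|u(x,t)-g(x)|$ over the $x$ with $\operatorname{dist}(g(x),\partial Q)\ge3k$. If this distance is at least $3(k+1)$, then $V_W(g)(x)=0$ because $D$ is odd. Moreover, only the $y$ with $|g(y)-g(x)|\le3$ contribute to $V_W(u)(x)-V_W(g)(x)$. Hence $M_{k+1}(t)\le L\int_0^tM_k$, and
\[
M_k(t)\le(Lt_0)^k/k!\qquad(t\le t_0).
\]
For $k=\lfloor(\ell-4)/6\rfloor$, this bound is $o(\eps)$.

If $x\in X$ and $U(x,y)\ne0$, both $g(x)$ and $g(y)$ are at distance at least $\ell/2-2\ge3k$ from $\partial Q$. By \eqref{drift}, uniformly on $X\times[0,t_0]$,
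\[
E=-\frac1{4|Q|}\int wD+o(\eps).
\]
The main term has norm at least $c\,\ell^{-d}\omega(\ell^d\eps)\ge c\eps$, and \eqref{low} concludes the proof.
\end{proof}

Since $\|\cdot\|_1\le\|\cdot\|_2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the worst-case error in both norms. The bound in (iii) has order $\omega(\eps)$ for $d\le2\alpha+1$, and is within a power of $\log(1/\eps)$ of it otherwise.

\begin{rem}[Simple graphs]
Every graphon with values in $[0,1]$ is an operator-norm limit of simple graphs \cite[Sect.~IV]{pgf2}. By Theorem~\ref{thm:upper}, the bounds (i) and (iii) persist when $W'$ is required to be a simple graph, with $g'$ a step function arbitrarily close to $g$.
\end{rem}

The test networks also identify all the rules for which the estimate of~\cite{pgf} survives.

\begin{thm}[Rules with a linear error]\label{thm:criterion}
For an odd Lipschitz rule $D$ and either model, the following are equivalent.
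\begin{enumerate}
\item[(a)] For all $R,T>0$ there is $C$ such that, for all signed graphons and all initial conditions with $\|g\|_\infty\le R$,
\[\max_{t\le T}\|\xi(t)\|_2\le C\big(\|g-g'\|_2+\Delta(W,W')\big).\]
\item[(b)] Statement (a) holds for graphons with values in $[0,1]$ and $g=g'$.
\item[(c)] On every ball, each component of $D$ agrees with the Fourier transform of a finite measure.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (c). Since $V_W(0)=0$, \eqref{lip} gives $\|u(t)\|_\infty\le Re^{2LT}$. Thus $E$ involves only the values of $D$ on a fixed ball, and Lemma~\ref{lem:fourier}(a) gives $\|E\|_2\le C\Delta(W,W')$. Now (a) follows from \eqref{up}, and (b) is a special case of (a).

Assume (b), and fix $R\ge1$ and $\ell=2R$. Let $w$ be continuous, real and supported in $|z|\le R$. Apply Lemma~\ref{lem:test} to $\lambda w$, with $t=1$ and $\lambda>0$ small. The initial condition does not depend on $w$, so
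\[
c\lambda\Big|\int wD\Big|-O(\lambda^2)\le C\lambda\|\hat w\|_\infty ,
\]
with $c$ and $C$ independent of $w$. Letting $\lambda\to0$ gives $|\int wD|\le C_R\|\hat w\|_\infty$. Taking real and imaginary parts extends this to complex $w$, with $2C_R$.

We finish by a classical duality argument. The Hahn--Banach and Riesz theorems give, for each component $D_k$, a finite measure $\nu$ with $\int wD_k=\int\hat w\dd\nu$ for all these $w$. By Fubini's theorem and continuity, $D_k(z)=\int e^{-\ii\zeta\cdot z}\,\nu(\mathrm d\zeta)$ for $|z|\le R$.
\end{proof}

When $d=1$, every odd Lipschitz rule satisfies (c): multiply it by a cutoff and use \eqref{bernstein}. For these rules, a loss can therefore occur only with several topics.

\section{The Hegselmann--Krause model}\label{sect:hk}
For $\alpha<1$ the rule is not Lipschitz, and solutions need not be unique. We call {\em generalized solution} a bounded measurable function on $I\times[0,T]$ that satisfies \eqref{dyn} in integral form. When $\alpha=0$, the value $\phi(1)$ may be replaced by any measurable function of $(x,y,t)$ with values in $[0,h(1)]$. On a finite graph, Krasovskii solutions, as used in~\cite{cf}, are of this kind. They exist from every initial condition because the vector field is bounded.

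\begin{thm}[Rules of order below one]\label{thm:hk}
Let $D$ be a bounded-confidence rule of order $0\le\alpha<1$, and consider either model. Let $u,v$ be generalized solutions on signed graphons with $\Delta(W,W')\le\eps\le\frac12$. Assume that, for each $t\le T$, the distribution of $u(\cdot,t)$ on $\R^d$ has a density bounded by $M$. Then, with $C$ depending also on $M$,
\[
\max_{t\le T}\|u(t)-v(t)\|_1\le C\big(\|g-g'\|_1+\omega(\eps)\big).
\]
For the repelling model this order is optimal. For small $\eps$, there are examples with $M=1$, $W'$ a weighted signed graph and $\|g-g'\|_1$ arbitrarily small, in which every $v$ has error at least $c\,\omega(\eps)$.
\end{thm}
\begin{proof}
We need a substitute for \eqref{lip}. Let $\nu$ be the variation measure of $\phi$, which is finite and supported in $[0,1]$. If $|z-z'|\le\delta$, then for any allowed value of $\phi(1)$,
\[
|D(z')-D(z)|\le C\delta+\int\mathds 1_{\{||z|-r|\le\delta\}}\,\nu(\mathrm dr).
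\]
Indeed, the difference is $\phi(|z'|)(z'-z)+(\phi(|z'|)-\phi(|z|))z$, and the second term vanishes unless $|z|\le1+\delta$.

Take $z=\pm u(y)-u(x)$, $z'=\pm v(y)-v(x)$ and $\delta=2\max(|\xi(x)|,|\xi(y)|)$. For fixed $x$ and $r\le1$, the density bound shows that
\[
\big|\{y:||z|-r|\le2|\xi(x)|\}\big|\le C|\xi(x)| .
\]
The same holds with $x$ and $y$ exchanged. Integrating over $I^2$, we get
\[
\|V_{W'}(u)-V_{W'}(v)\|_1\le C\|\xi\|_1 .
\]
By \eqref{identity}, both \eqref{up} with $p=1$ and \eqref{low} then hold, with $C$ in place of $2L$. The value of $\phi(1)$ does not affect $E$, since $u$ has a density. Proposition~\ref{prop:static} gives $\|E\|_1\le C\omega(\eps)$, and the estimate follows.

For optimality, take $w$ as in \eqref{w}, which Lemma~\ref{lem:wave} provides for every $\alpha\ge0$, and take $g,U$ as in \eqref{test} with $\ell=4$. Let $W=0$, so that $u\equiv g$ has density at most $1$. Let $W'$ and $g'$ be the averages of $U$ and $g$ over the sets $I_i\times I_j$ and $I_i$. Averaging does not increase the operator norm, so $\Delta(W,W')\le\eps$. As $n\to\infty$, we have $g'\to g$ and $E=-F_{W'}(g,g)\to-F_U(g,g)$ in $L^1$. The lower bound follows from \eqref{low} and \eqref{drift}.
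\end{proof}

The density assumption holds on every finite horizon, for instance, for the scalar Hegselmann--Krause model with $W\equiv1$ and an increasing bi-Lipschitz initial condition~\cite{bht}.

\section{Convergence of solutions for sampled graphs}\label{sect:sampled}
In Section~\ref{sect:lower} the network and the opinions were matched to each other. We now show that a random graph admits no such match, even if the opinions and their dimension are chosen after the graph is drawn. In this section $D(z)=\phi(|z|)z$, where $\phi$ is any Lipschitz function that vanishes on $[1,\infty)$, and constants depend only on $\phi$. The supremum and the Lipschitz constant of $D$ are bounded independently of $d$.

\begin{defi}[Sampled signed graphs~\cite{pgf,pgf2}]
Fix a signed graphon $W$, points $X_1,\dots,X_n\in I$ and $\rho\in[\frac1n,1]$. Let $B_{ij}=B_{ji}$, $i<j$, be independent Bernoulli variables with means $\rho|W(X_i,X_j)|$. For $i\ne j$, the kernel $W_n$ equals $\rho^{-1}\sign(W(X_i,X_j))B_{ij}$ on $I_i\times I_j$, and $\bar W_n$ equals $W(X_i,X_j)$ there. Both vanish on $I_i\times I_i$. If the points $X_i$ are random, we condition on them.
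\end{defi}

\begin{prop}[Uniform sampling error]\label{prop:sampling}
With probability at least $1-e^{-n}$,
\[
\|V_{W_n}(a)-V_{\bar W_n}(a)\|_1\le C(n\rho)^{-1/2}
\]
for both models, all $d$, and all $a:I\to\R^d$ that are constant on each $I_i$.
\end{prop}
\begin{proof}
Let $\tilde B_{ij}=B_{ij}-\E B_{ij}$. Split the ordered pairs with $W(X_i,X_j)\neq0$ into four classes, according to the signs of $W(X_i,X_j)$ and of $j-i$. Within a class the $\tilde B_{ij}$ are independent. In either model, one class contributes at most $Z/(n^2\rho)$ to the norm, where
\[
Z=\sup\sum\tilde B_{ij}\,\theta_i\cdot D(b_j-a_i).
\]
Here the sum runs over the class, and the supremum over $d$, over $a_i,b_j\in\R^d$ and over unit vectors $\theta_i$.

Let $\mathcal G$ be the compact set of $n\times n$ matrices $(\langle p_i,q_j\rangle)$, with $p_i,q_j$ in the unit ball of a real Hilbert space. For $z=b_j-a_i$, write $\theta_i\cdot D(z)=\Phi(P_{ij})P'_{ij}$, where
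\[
P_{ij}=e^{-|z|},\qquad P'_{ij}=(\theta_i\cdot z)\,e^{-|z|^2/2}.
\]
The function $\Phi$ is given by $\Phi(e^{-r})=\phi(r)e^{r^2/2}$ and $\Phi=0$ on $[-1,0]$, and it is Lipschitz on $[-1,1]$. For a standard multivariate Cauchy vector $\zeta$ and a standard Gaussian vector $\gamma$,
\[
P_{ij}=\E\,e^{\ii\zeta\cdot(b_j-a_i)},\quad
P'_{ij}=\E\big[-\ii(\theta_i\cdot\gamma)\,e^{\ii\gamma\cdot(b_j-a_i)}\big].
\]
Each is real, and is the $L^2$ inner product of a unit vector indexed by $i$ with one indexed by $j$. Hence $P,P'\in\mathcal G$, and
\[
Z\le Z':=\sup_{P,P'\in\mathcal G}\sum\tilde B_{ij}\Phi(P_{ij})P'_{ij}.
\]

Let $\gamma_{ij}$ be independent standard Gaussians. By Gaussian symmetrization~\cite[Ch.~6]{vershynin},
\[
\E Z'\le C\,\E\sup_{P,P'\in\mathcal G}\sum\gamma_{ij}B_{ij}\Phi(P_{ij})P'_{ij}.
\]
Condition on $B$. The map $(s,t)\mapsto\Phi(s)t$ is Lipschitz on $[-1,1]^2$. So the increments of this Gaussian process have variances at most those of $C\sum B_{ij}(\gamma_{ij}P_{ij}+\gamma'_{ij}P'_{ij})$, where $(\gamma'_{ij})$ is an independent copy of $(\gamma_{ij})$. By the Sudakov--Fernique inequality~\cite[Thm.~7.2.11]{vershynin}, the expected suprema are ordered in the same way.

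Grothendieck's inequality~\cite[Thm.~3.5.1]{vershynin} bounds the supremum of a linear form over $\mathcal G$ by an absolute constant times its maximum over the matrices $(s_it_j)$ with $s,t\in\{\pm1\}^n$. Here that is the maximum of at most $4^n$ centered Gaussians of variance $\sum B_{ij}$. Therefore
\[
\E Z'\le C\,\E\Big(n\sum B_{ij}\Big)^{1/2}\le Cn\sqrt{n\rho}.
\]

Finally we use the Klein--Rio inequality~\cite[Thm.~1.1]{kr}. Let $S$ be the supremum of countably many sums of centered functions of the same independent variables, with terms in $[-1,1]$ and each sum of variance at most $\sigma^2$. Then
\[
\mathbb P(S\ge\E S+x)\le\exp\Big(-\frac{x^2}{2\sigma^2+4\E S+3x}\Big).
\]
This applies to a constant multiple of $Z'$, with $\sigma^2\le Cn^2\rho$. Since $n\sqrt{n\rho}\le n^2\rho$, taking $x$ to be a large multiple of $n\sqrt{n\rho}$ gives $Z'\le Cn\sqrt{n\rho}$ outside an event of probability $e^{-3n}$. A union bound over the four classes completes the proof.
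\end{proof}

\begin{thm}[Dimension-free convergence]\label{thm:sampled}
Let $\phi$ be Lipschitz and vanish on $[1,\infty)$. Let $u_n$ and $u$ be the solutions on $W_n$ and $W$. With probability at least $1-e^{-n}$,
\begin{multline*}
\|u_n(t)-u(t)\|_1\\
\le e^{Ct}\Big(\|g_n-g\|_1+\|\bar W_n-W\|_1+\frac1{\sqrt{n\rho}}\Big)
\end{multline*}
simultaneously for both models, all $d$, all $t\ge0$, and all initial conditions $g_n$ on the graph and $g$ on the graphon.
\end{thm}
\begin{proof}
In both models,
\[\|V_{\bar W_n}(u_n)-V_W(u_n)\|_1\le\|D\|_\infty\|\bar W_n-W\|_1 .\]
Add the bound of Proposition~\ref{prop:sampling} with $a=u_n(t)$, and apply \eqref{up} to the pair $W_n,W$. Only the second kernel needs to be normalized.
\end{proof}

For a piece-wise Lipschitz graphon and $X_i=i/n$, the term $\|\bar W_n-W\|_1$ is $O(1/n)$. Solutions then converge almost surely on bounded intervals whenever $n\rho\to\infty$ and $g_n\to g$ in $L^1$.

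\section{Examples}\label{sect:examples}
The table lists the worst-case orders for the tent rule, on signed graphons and on normalized kernels, and for the Hegselmann--Krause (HK) rule in the setting of Theorem~\ref{thm:hk}.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
$d$ & tent, graphons & tent, normalized & HK\\\hline
1 & $\eps$ & $\eps$ & $\eps\log\frac1\eps$\\
2 & $\eps$ & $\eps$ & $\eps^{2/3}$\\
3 & $\eps\log\frac1\eps$ & $\eps\log\frac1\eps$ & $\eps^{1/2}$\\
4 & $\eps^{4/5}$ & $\eps^{2/3}$ & $\eps^{2/5}$\\
7 & $\eps^{1/2}$ & $\eps^{1/3}$ & $\eps^{1/4}$
\end{tabular}
\end{center}

Consider the tent rule with seven topics and $W\equiv\frac12$. A dense graph sampled from $W$ typically lies at a distance $\eps$ of order $n^{-1/2}$ from it. By Theorem~\ref{thm:sampled}, its error is $O(\eps)$ from every common initial condition. By Theorem~\ref{thm:lower}(iii), other unsigned networks within the same distance have an error of order $\sqrt\eps$, up to logarithms.

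The shape of the confidence region also matters. If confidence is granted topic by topic, as in
\[
D(z)=z\prod_{k=1}^d(1-|z_k|)_+,
\]
then each component of $D$ is a product of compactly supported Lipschitz functions of one variable. By \eqref{bernstein} in dimension one and Theorem~\ref{thm:criterion}, this rule has a linear error for every $d$, although it is no smoother than the tent rule.

\section{Conclusion}\label{sect:conclusion}
We have identified the odd Lipschitz rules whose solutions depend on a signed network in a Lipschitz way, with respect to the operator norm. For Lipschitz bounded-confidence rules with a Euclidean confidence bound, we have found the exact worst-case error. It ceases to be linear at $2\alpha+1$ topics, and its exponent tends to zero as the number of topics grows. Sampled graphs do not suffer this loss.

Several questions remain open. Our lower bounds concern the worst case, and a given graphon and initial condition may enjoy a better rate. We do not know whether the logarithmic gap in Theorem~\ref{thm:lower}(iii) can be closed, and we have not addressed unbounded time horizons.

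\end{document}
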